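# Distributed Augmented Lagrangian Algorithms: Optimal Convergence Rate Without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a distributed multiplier method that converges at the optimal rate $1-\Omega(\sqrt{\lambda_2/\gamma})$ per communication, although no node knows the algebraic connectivity $\lambda_2$, the condition number $\gamma$, or the network size. Each link sets its momentum to a power of the length of its own last dual step. Nodes exchange only primal iterates and never run a network-wide test. We also determine, up to a constant factor, which rates are attainable with parameter sequences fixed in advance. The optimal rate is not among them.

**Index Terms—** distributed optimization, augmented Lagrangian, acceleration, parameter-free methods, lower bounds.

## I. Introduction

Consider $N$ networked nodes that minimize a sum of private, smooth, strongly convex costs. Jakovetić, Moura, and Xavier [1] proved that distributed augmented Lagrangian (AL) methods solve this problem at a linear rate. Their best rate per communication is $\mathcal R=1-\Omega(\lambda_2/(\gamma+1))$. It is obtained with nonlinear Jacobi (NJ) updates, zero penalty, and one inner iteration, and this choice requires only a lower bound on the curvature of the costs. Later methods reach $1-\Omega(\sqrt{\lambda_2/\gamma})$, but they are tuned with $\lambda_2$ and $\gamma$, which no single node can observe.

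We show that the faster rate needs no such information. We add to the zero-penalty method of [1] a momentum term that each link computes from its own state. With either NJ or gradient primal updates, the rate becomes
$$\mathcal R=\exp\Big(-\tfrac1{120}\sqrt{\lambda_2/\gamma}\Big),$$
after a transient of $\sqrt{\gamma/\lambda_2}$ communications up to logarithmic factors. Each node needs a strong convexity constant for its own cost. For the asymptotic rate with NJ updates, even this can be dropped. The method also adapts to the instance: asymptotically, $\lambda_2/\gamma$ is replaced by the dual curvature at the solution, which can be larger by a factor of $\gamma$. Finally, we prove that no method with preset coefficients has rate $1-\Omega(\sqrt{\lambda_2}/\log(2/\lambda_2))$ on all networks, even when $\gamma=1$.

The closest earlier work falls into three groups.

*Tuned methods.* Scaman et al. [2] showed that order $\sqrt{\gamma/\lambda_2}\log(1/\epsilon)$ communications are necessary for black-box methods in high dimension. They attained this order by dual acceleration; see also [3]. Reference [4] attains it with primal gradients. These methods take spectral and curvature bounds as inputs, as do the recent primal-dual methods [5], [6].

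*Restarts.* Adaptive restarts [7], [8] avoid knowing the strong convexity constant. On our dual problem, however, their tests are sums over the whole network. Restart periods chosen on a preset grid [9], [10] lose logarithmic factors.

*Parameter-free decentralized methods.* The method of [11] coordinates step sizes by min-consensus, and its linear rate is unaccelerated.

To our knowledge, the optimal rate has not previously been obtained without global constants or global tests. Several ingredients have precedents. Tuning from the observed decay is the idea behind adaptive Chebyshev iteration [12]. Damping proportional to $1/k$ underlies Nesterov's method [13], and velocity-dependent damping is studied in [14]. Our Lyapunov function is of the kind used for momentum methods under quadratic growth [15]. Our lower bound adapts the logarithmic-integral obstruction for fast decreasing polynomials [16]; related limits of oblivious methods appear in [17].

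Section II gives the model and Section III the algorithms. Section IV states the results, Section V proves them, and Section VI concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\log$ is the natural logarithm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Problem model

The assumptions are those of [1].

### A. Communication model

**Assumption 1** The network is a simple, undirected, connected graph with $N\ge2$ nodes.

We write $j\sim i$ for neighbors. The weight matrix $W$ is symmetric, stochastic, and positive definite. For $i\ne j$, $W_{ij}>0$ exactly when $j\sim i$. Let $\mathcal L=I-W$, so that $0\preceq\mathcal L\prec I$, and let $\lambda_2$ be its smallest positive eigenvalue. Let $w$ be the smallest link weight; $W\succ0$ implies $w<1/2$. In one communication, every node broadcasts one vector in $\mathbb R^d$ to its neighbors.

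### B. Optimization model

Node $i$ holds $f_i:\mathbb R^d\to\mathbb R$. The nodes seek the minimizer $x^\star$ of $\sum_i f_i$, whose minimum value is $f^\star$.

**Assumption 2** Each $f_i$ is twice continuously differentiable, and $h_{\min}I\preceq\nabla^2f_i(x)\preceq h_{\max}I$ for all $x$, where $0<h_{\min}\le h_{\max}<\infty$.

Put $\gamma=h_{\max}/h_{\min}$. Except in Corollary 1, node $i$ knows a number $h_i\ge h_{\min}$ with $\nabla^2f_i\succeq h_iI$, such as its regularization parameter. Neighbors exchange these numbers once and set
$$a_{ij}=W_{ij}\min\{h_i,h_j\}.$$

## III. Algorithms

Node $i$ stores a multiplier $\nu_i$ and one vector $u_{ij}$ per neighbor. Fix any common length unit $R>0$, for example $R=1$. At iteration $k\ge1$, link $\{i,j\}$ uses the momentum
$$q_{ij}(k)=\min\Big\{1-\delta(k),\ \big(\|u_{ij}(k)\|/R\big)^{24/k}\Big\}.\tag{1}$$
Here $\delta(k)=T^{-16(k-T)/T}$, where $T$ is the largest power of two not exceeding $k$.

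**Algorithm 1** (NJ updates with link momentum)

1. (Initialization) Set $k=1$, $\nu_i(1)=0$, and $u_{ij}(1)=0$.
2. (Extrapolation) Set $v_{ij}(k)=q_{ij}(k)u_{ij}(k)$ and $\eta_i(k)=\nu_i(k)+\sum_{j\sim i}a_{ij}v_{ij}(k)$.
3. (Primal update) Compute and broadcast
$$x_i(k)=\arg\min_x\ f_i(x)+\eta_i(k)^\top x.\tag{2}$$
4. (Dual update) Set
$$u_{ij}(k+1)=v_{ij}(k)+x_i(k)-x_j(k),\qquad \nu_i(k+1)=\nu_i(k)+\sum_{j\sim i}a_{ij}u_{ij}(k+1).$$
5. Increase $k$ by one and return to step 2.

By induction $u_{ji}=-u_{ij}$, so both ends of a link compute the same momentum. Each iteration costs one communication. With $q_{ij}\equiv0$ and $h_i=h_{\min}$, this is Algorithm 1 of [1] with $\rho=0$, $\tau=1$, and $\alpha=h_{\min}$.

The second entry of (1) is the essential one. If $\|u_{ij}(k)\|=Re^{-gk}$ with $g$ small, the damping $1-q_{ij}$ is about $24g$. A link can therefore be overdamped only if its step is already negligible. If the network is underdamped, the damping produces decay faster than $g$, which raises the damping in turn. The first entry of (1) sweeps through damping values in order to start this process.

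**Gradient updates.** In the second variant, the nodes start from a common point $x_i(0)=x_0$. In place of (2), node $i$ starts at $x_i(k-1)$ and takes gradient steps on $f_i(x)+\eta_i(k)^\top x$ until
$$\|\nabla f_i(x_i(k))+\eta_i(k)\|\le\frac1{8k^2}\,\|\nabla f_i(x_i(k-1))+\eta_i(k)\|.\tag{3}$$
These steps involve no communication and use only the constants of $f_i$. It suffices to take $\lceil\gamma\log(8k^2)\rceil$ plain steps or $O(\sqrt\gamma\log(2\gamma k))$ accelerated steps.

## IV. Linear convergence rates

As in [1], let $D_x=\|x_0-x^\star\|$ and $D_\eta=(\frac1N\sum_i\|\nabla f_i(x^\star)\|^2)^{1/2}$. For NJ updates, take $D_x=0$. Define
$$D=D_x+\frac{D_\eta}{h_{\min}},\qquad \Lambda=\log\Big(\frac{N\gamma}{w\lambda_2}\Big(1+\frac DR\Big)\Big)\ge\log4.$$
Let $K$ be the Laplacian with link weights $a_{ij}$, and let $H$ be block diagonal with blocks $\nabla^2f_i(x^\star)$. Denote by $\sigma^\star$ the smallest positive eigenvalue of $H^{-1}(K\otimes I)$. Section V-A shows that $\lambda_2/\gamma\le\sigma^\star\le1$.

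**Theorem 1 (NJ updates)** Let Assumptions 1 and 2 hold. There is
$$k_0=O\Big(\sqrt{\gamma/\lambda_2}\;\Lambda\,\log^2(2\Lambda\gamma/\lambda_2)\Big)\tag{4}$$
such that Algorithm 1 satisfies, at every node $i$ and for all $k\ge k_0$,
$$\|x_i(k)-x^\star\|\le R\exp\Big(-\frac k{120}\sqrt{\frac{\lambda_2}\gamma}\Big).\tag{5}$$
For every $k$, the error is at most $\sqrt{2N}D$. Moreover,
$$\limsup_{k\to\infty}\|x_i(k)-x^\star\|^{1/k}\le\exp\big(-\sqrt{\sigma^\star}/120\big).\tag{6}$$

We make three comments. First, accuracy $\epsilon\le R$ costs at most $k_0+\lceil120\sqrt{\gamma/\lambda_2}\log(R/\epsilon)\rceil$ communications. The coefficient of $\log(1/\epsilon)$ has the optimal order [2], whereas in [1] it has order $\gamma/\lambda_2$. Second, there is no condition on the parameters, and a poor choice of $R$ enters only through logarithms. Third, (6) can improve on the guarantees of [2], [4] by an unbounded factor. For example, if the Hessians at $x^\star$ are at most $2h_{\min}I$, then $\sigma^\star\ge\lambda_2/2$, however large $\gamma$ is.

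The numbers $h_i$ can also be found during the run. Start from $h_i=\|\nabla f_i(p)-\nabla f_i(0)\|$ for any unit vector $p$, so that $h_{\min}\le h_i\le h_{\max}$. After step 4, node $i$ checks, with $\nu=\nu_i(k+1)$, whether
$$f_i(x_i(k))+\nu^\top x_i(k)-\min_x\{f_i(x)+\nu^\top x\}\le\frac{\|\nu-\eta_i(k)\|^2}{2h_i}.\tag{7}$$
If (7) fails, the node halves $h_i$ and informs its neighbors, and the affected $a_{ij}$ are recomputed.

**Corollary 1 (No known constants)** With this modification, each node halves $h_i$ at most $\lceil\log_2\gamma\rceil$ times, and
$$\limsup_{k\to\infty}\|x_i(k)-x^\star\|^{1/k}\le\exp\big(-\sqrt{\lambda_2/\gamma}/170\big).$$

**Theorem 2 (Gradient updates)** Let Assumptions 1 and 2 hold, and replace (2) in Algorithm 1 by any update satisfying (3). Then (6) holds. Also, (5) holds with prefactor $2R$, for some $k_0$ of the order (4).

The last result shows that the dependence of (1) on the iterates cannot be removed. Consider the scalar costs $f_i(x)=\frac12(x-b_i)^2$. Call a method *preset* if, on these costs, its $k$-th iterate is $P_k(\mathcal L)b$, where $P_k$ is a polynomial of degree at most $k$ that depends on neither the network nor $b$. With zero initialization, this covers both algorithms of [1] and dual momentum methods, under any step sizes, penalties, inner iteration counts, and restart times fixed in advance.

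**Theorem 3 (Preset parameters)** Let $\psi:(0,1)\to(0,\infty)$ be nondecreasing, and put $J=\int_0^1\psi(\lambda)\lambda^{-3/2}d\lambda$.

(a) If a preset method has $\limsup_k\|x_i(k)-x^\star\|^{1/k}\le e^{-\psi(\lambda_2)}$ for every network, every $b$, and every $i$, then $J\le2\pi$.

(b) If $J<\infty$, there is a fixed sequence $q(k)$ with the following property. Algorithm 1 with $q_{ij}(k)=q(k)$ satisfies $\limsup_k\|x_i(k)-x^\star\|^{1/k}\le e^{-\psi(\lambda_2/\gamma)/(192J)}$ whenever Assumptions 1 and 2 hold and $\lambda_2/\gamma\le1/4$.

The integral diverges for $\psi(\lambda)=c\sqrt\lambda$ and for $\psi(\lambda)=c\sqrt\lambda/\log(2/\lambda)$, for every $c>0$. Thus no preset method has the rate of Theorem 1.

## V. Proofs

### A. The dual problem

Consider link vectors $y=(y_{ij})$ with $y_{ji}=-y_{ij}\in\mathbb R^d$. Give them the inner product $\langle y,y'\rangle=\sum_{\{i,j\}}a_{ij}y_{ij}^\top y'_{ij}$, where each link is counted once, and write $|y|$ for the norm. For node vectors $x=(x_i)$, put $(Bx)_{ij}=x_i-x_j$. The adjoint is $(B^*y)_i=\sum_{j\sim i}a_{ij}y_{ij}$, and $B^*B=K\otimes I$. The range of $B^*$ consists of the node vectors whose blocks sum to zero.

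Apply $\mathcal L\preceq I$ to the vector that equals $x$ on $\{i:h_i>t\}$ and vanishes elsewhere. Discard the links leaving this set, and integrate over $t>0$. This gives the first inequality below, and the second follows by duality:
$$|Bx|^2\le\sum_ih_i\|x_i\|^2,\qquad \|B^*y\|_*\le|y|,\quad\text{where }\|r\|_*^2=\sum_i\frac{\|r_i\|^2}{h_i}.\tag{8}$$

For a link vector $y$, let $g_i(x)=f_i(x)+(B^*y)_i^\top x$, with minimizer $\hat x_i(y)$. The dual gap is
$$\phi(y)=f^\star-\sum_i\min g_i=\sum_i\big(g_i(x^\star)-\min g_i\big)\ge0.$$
It is convex, and $\nabla\phi(y)=-B\hat x(y)$. The conjugate of $f_i$ has a $1/h_i$-Lipschitz gradient, so by (8), $\nabla\phi$ is 1-Lipschitz. In particular, $|\nabla\phi|^2\le2\phi$. Strong convexity of the $g_i$ gives
$$\phi(y)\ge\frac{h_{\min}}2\sum_i\|\hat x_i(y)-x^\star\|^2,\qquad \phi(0)\le\frac{ND_\eta^2}{2h_{\min}}.\tag{9}$$

Choose $y^\star$ with $(B^*y^\star)_i=-\nabla f_i(x^\star)$. Let $\Pi$ be the orthogonal projection onto the range of $B$, and put $e=\Pi(y-y^\star)$. Then $\phi(y-e)=0$. Smoothness of the $g_i$ gives $\phi(y)\ge\|B^*e\|^2/(2h_{\max})$. Since $K\succeq h_{\min}\mathcal L$ and the two matrices have the same kernel,
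$$\phi(y)\ge\frac\sigma2|e|^2\tag{10}$$
holds everywhere with $\sigma=\lambda_2/\gamma$.

Finally, $\phi$ is twice continuously differentiable and depends on $y$ only through $e$. Its Hessian at $e=0$ is $BH^{-1}B^*$, whose smallest eigenvalue on the range of $B$ is $\sigma^\star$. Hence $\lambda_2/\gamma\le\sigma^\star\le1$. For each $\sigma<\sigma^\star$, (10) holds when $|e|$ is small enough.

### B. Two lemmas

Write $u_k=(u_{ij}(k))$ and $v_k=(v_{ij}(k))$. Define $y_1=0$, $y_{k+1}=y_k+u_{k+1}$, and $z_k=y_k+v_k$. Then $\nu(k)=B^*y_k$ and $\eta(k)=B^*z_k$. With NJ updates,
$$x(k)=\hat x(z_k),\qquad y_{k+1}=z_k-\nabla\phi(z_k).$$
Put $e_k=\Pi(y_k-y^\star)$ and $E_k=\phi(y_k)+\frac12|u_k|^2$.

**Lemma 1** For any momenta $q_{ij}(k)\in[0,1]$ and any $\theta\in[0,1]$,
$$E_{k+1}+\theta\langle u_{k+1},e_k\rangle\le(1-\theta)\phi(y_k)+\tfrac12|v_k|^2+\theta\langle v_k,e_k\rangle.\tag{11}$$
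Moreover, $E_{k+1}\le E_k$ and $\|\hat x_i(z_k)-x^\star\|^2\le4E_k/h_{\min}$.

*Proof.* Smoothness gives
$$\phi(y_{k+1})\le\phi(z_k)+\langle\nabla\phi(z_k),y_{k+1}-z_k\rangle+\tfrac12|y_{k+1}-z_k|^2.\tag{12}$$
Together with convexity, this yields the standard inequality [18, Lemma 2.3]
$$\phi(y_{k+1})+\tfrac12|y_{k+1}-y|^2\le\phi(y)+\tfrac12|z_k-y|^2\quad\text{for all }y.$$
Take $y=y_k-\theta e_k$, for which $\phi(y)\le(1-\theta)\phi(y_k)$, and expand the squares. This gives (11). Taking $\theta=0$ and using $|v_k|\le|u_k|$ gives $E_{k+1}\le E_k$. Lastly,
$$\phi(z_k)\le\phi(y_k)+\sqrt{2\phi(y_k)}\,|v_k|+\tfrac12|v_k|^2\le2E_k,$$
and (9) gives the error bound. ∎

Thus links may use different momenta without increasing $E_k$. The next lemma shows that overdamped links contribute only an exponentially small term.

**Lemma 2** Let $0<\sigma\le1$, $s=\sqrt\sigma/4$, and $0<c\le s$. Suppose that (10) holds at $y_k,\dots,y_{k+n}$. Suppose also that, for $k\le t<k+n$, we have $\delta(t)\le s$ and the momenta (1) satisfy $q_{ij}(t)\le1-c$ on all links. Then
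$$E_{k+n}\le2e^{-cn/3}E_k+\frac{3Nh_{\max}R^2}{\sigma}\,e^{-sk/12}.\tag{13}$$
If instead all these momenta are set to $1-c$, then (13) holds without its last term, with no condition on $\delta$.

*Proof.* Put $\theta=c/2\le\sqrt\sigma/8$ and
$$V_t=E_t+\theta\langle u_t,e_t\rangle-\theta|\Pi u_t|^2.$$
By (10), $|\langle u_t,e_t\rangle|\le E_t/\sqrt\sigma$. Also $|\Pi u_t|^2\le2E_t$. Hence
$$\tfrac58E_t\le V_t\le\tfrac98E_t.\tag{14}$$
Since $e_{t+1}=e_t+\Pi u_{t+1}$, the left side of (11) at time $t$ equals $V_{t+1}$. Therefore
$$V_{t+1}-V_t\le-\theta\phi(y_t)-\tfrac12\big(|u_t|^2-|v_t|^2\big)+\theta|u_t|^2+\theta|u_t-v_t|\,|e_t|.\tag{15}$$
From $|v_t|\le(1-2\theta)|u_t|$ and $\theta\le1/8$, we get $\frac12(|u_t|^2-|v_t|^2)\ge\frac74\theta|u_t|^2$.

Consider a link with $q_{ij}(t)<1-s$. Because $\delta(t)\le s$, the minimum in (1) is its second entry. It follows that $\|u_{ij}(t)\|^2\le R^2e^{-st/12}$. On every other link, $1-q_{ij}(t)\le s$. As $\sum_{\{i,j\}}a_{ij}\le Nh_{\max}/2$,
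$$|u_t-v_t|^2\le s^2|u_t|^2+Z,\qquad Z=\tfrac12Nh_{\max}R^2e^{-sk/12}.$$
If all momenta equal $1-c$, this holds with $Z=0$. Consequently,
$$|u_t-v_t|\,|e_t|\le\frac\sigma8|e_t|^2+\frac2\sigma|u_t-v_t|^2\le\frac14\phi(y_t)+\frac18|u_t|^2+\frac{2Z}\sigma.$$
Substituting into (15) and using (14),
$$V_{t+1}\le V_t-\frac34\theta E_t+\frac{2\theta Z}\sigma\le\Big(1-\frac c3\Big)V_t+\frac{cZ}\sigma.\tag{16}$$
Thus $V_{k+n}\le e^{-cn/3}V_k+3Z/\sigma$, and (14) gives (13). ∎

### C. Proof of Theorem 1

Lemma 1 and (9) give the bound $\sqrt{2N}D$. Now take $\sigma=\lambda_2/\gamma$ and $s=\sqrt\sigma/4$, and define
$$G(k)=\log\frac{wh_{\min}R^2}{2E_k},$$
with $G(k)=+\infty$ if $E_k=0$. The function $G$ is nondecreasing, and $G(1)\ge-2\Lambda$ by (9). Since $a_{ij}\ge wh_{\min}$ and $w<1/2$, Lemma 1 gives
$$\|u_{ij}(k)\|\le Re^{-G(k)/2},\qquad\|x_i(k)-x^\star\|\le Re^{-G(k)/2}.\tag{17}$$
Bound the sum in (13) by twice its larger term, and use $12N\gamma/(w\sigma)\le e^{3\Lambda}$. Under the hypotheses of Lemma 2, we obtain
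$$G(k+n)\ge\min\Big\{G(k)+\frac{cn}3-\log4,\ \frac{sk}{12}-3\Lambda\Big\}.\tag{18}$$

*Step 1: the sweep starts the decay.* Let $C$ be a sufficiently large absolute constant. Let $T=2^m$, $m\ge1$, be the first power of two with $sT\ge Cm\Lambda$. Then $T=O(m\Lambda/s)$ and $m=O(\log(2\Lambda/\sigma))$.

On $[T,2T)$, the function $\delta$ starts at 1, halves over every interval of length $T/(16m)$, and falls below $1/T<s/2$. It therefore lies in $[s/2,s]$ for at least $T/(32m)$ consecutive iterations. There, (18) applies with $c=s/2$, so
$$G(2T)\ge\min\Big\{\frac{sT}{192m}-2\Lambda-\log4,\ \frac{sT}{12}-3\Lambda\Big\}\ge\frac{sT}{200m}.\tag{19}$$

*Step 2: the feedback raises the rate.* Beyond $2T$, divide each interval between consecutive powers of two into 16 equal cells. Every cell $[k,k')$ satisfies $k/k'\ge16/17$ and $k'-k\ge k'/32$. Suppose that at its left end
$$G(k)\ge gk,\qquad g\le s/13,\qquad gk\ge C/200.\tag{20}$$
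By (19), this holds at $k=2T$ with $g=s/(400m)$.

If $k$ is a power of two, monotonicity of $G$ gives (20) at $k'$, with $g$ replaced by $\frac{16}{17}g$.

Otherwise $\delta(t)\le1/T\le s$ throughout the cell. By (1) and (17),
$$q_{ij}(t)\le e^{-12gk/k'}\le e^{-11g}\le1-9g,$$
where the last step uses $11g\le1/4$. Apply (18) with $c=9g\le s$ and $n=k'-k$. For large $C$, its two entries are at least
$$gk'+2g(k'-k)-\log4\ge1.06\,gk'\qquad\text{and}\qquad\frac{16}{17}\cdot\frac{sk'}{12}-3\Lambda\ge\frac{sk'}{13}.$$
Thus (20) holds at $k'$, with $g$ replaced by $\min\{1.06g,\,s/13\}$.

Since $\frac{16}{17}(1.06)^{15}>2$, the value $g$ at least doubles from one power of two to the next, until it reaches $s/13$. It does so at some $k_0=O(mT)=O(m^2\Lambda/s)$, which is (4). At all later cell ends, $g\ge\frac{16}{17}\cdot\frac s{13}$. By monotonicity, every $k\ge k_0$ satisfies
$$G(k)\ge\Big(\frac{16}{17}\Big)^2\frac{sk}{13}\ge\frac{\sqrt\sigma\,k}{60}.$$
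With (17), this proves (5).

For (6), fix $0<\sigma<\sigma^\star$. We have shown that $E_k\to0$, so $e_k\to0$, and (10) holds with this $\sigma$ at all late iterates. Hence (18) holds for large $k$, with another finite constant in place of $3\Lambda$. Steps 1 and 2 apply when started from any sufficiently large power of two. They give $G(k)\ge\sqrt\sigma k/60$ for large $k$. Let $\sigma\uparrow\sigma^\star$. ∎

### D. Proof of Corollary 1

The function minimized in (7) has gradient $\nu-\eta_i(k)$ at $x_i(k)$. By strong convexity, (7) holds whenever $h_i\le h_{\min}$. This bounds the number of halvings and shows that $h_i\ge h_{\min}/2$ throughout.

After the last halving, the weights are fixed and every test passes. Define $B$ and $\phi$ with the final weights. The $\nu_i$ still sum to zero, so $\nu(k)=B^*y_k$ for some $y_k$, from which the recursion of Section V-B continues. Summing (7) over the nodes and using (8) gives (12), and hence (11).

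Now (10) holds with $\sigma=\lambda_2/(2\gamma)$. Also, $\nabla\phi$ is $\gamma$-Lipschitz, so the error bound of Lemma 1 holds with an extra factor $\gamma$. Define $G$ with $h_{\min}/2$ in place of $h_{\min}$, and run Steps 1 and 2 from a sufficiently large power of two. The resulting exponent is $\sqrt\sigma/120\ge\sqrt{\lambda_2/\gamma}/170$. ∎

### E. Proof of Theorem 2

Let $r_k$ have blocks $\nabla f_i(x_i(k))+\eta_i(k)$, where $\eta_i(0)=0$ and $z_0=0$. Put
$$E_0=\|r_0\|_*^2,\qquad M_k=\max_{0\le t\le k}2^{t-k}E_t.$$
We have $z_1=z_0$, and $z_k-z_{k-1}=u_k+v_k-v_{k-1}$ for $k\ge2$. Hence $|z_k-z_{k-1}|\le5\sqrt{M_k}$. By (3) and (8),
$$\|r_k\|_*\le\frac{\|r_{k-1}\|_*+5\sqrt{M_k}}{8k^2}.$$
Since $M_{k-1}\le2M_k$, induction gives $\|r_k\|_*\le k^{-2}\sqrt{M_k}$ for $k\ge1$.

Strong convexity gives $h_i\|x_i(k)-\hat x_i(z_k)\|\le\|(r_k)_i\|$. Combining this with the error bound of Lemma 1, which holds at any state,
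$$\|x_i(k)-x^\star\|\le3\sqrt{M_k/h_{\min}}.\tag{21}$$

Let $(\hat y,\hat u)$ be the result of an exact step from $(y_k,u_k)$, and let $\hat E\le E_k$ be its energy. The actual next state is $(\hat y+\xi,\hat u+\xi)$, where $\xi=B(x(k)-\hat x(z_k))$. By (8), $|\xi|\le\|r_k\|_*$. Smoothness then gives
$$E_{k+1}\le\hat E+2\sqrt{\hat E}\,|\xi|+|\xi|^2\le\hat E+3k^{-2}M_k.$$
Thus $M_{k+1}\le(1+3k^{-2})M_k$. The sequence
$$\bar E_k=M_k\prod_{t\ge k}(1+3t^{-2})$$
is therefore nonincreasing, and $E_k\le M_k\le\bar E_k=O(M_k)$.

Next assume the hypotheses of Lemma 2. The perturbation $\xi$ adds at most $3t^{-2}M_t+\theta|\xi||e_t|\le4t^{-2}M_t$ to the right side of (16). Define $U_k=\max\{M_k,V_k\}$ and $U_{t+1}=\max\{U_t/2,V_{t+1}\}$. By (14), $\frac58M_t\le U_t\le\frac98M_t$. Since $c\le1/4$, it follows that
$$U_{t+1}\le(1+8t^{-2})\Big(1-\frac c3\Big)U_t+\frac{cZ}\sigma.$$
The product of the factors $1+8t^{-2}$ converges. So (13) holds for $\bar E$, with 2 and 3 replaced by larger absolute constants.

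Define $G$ using $\bar E_k$ in place of $E_k$. We have $\bar E_1=O(Nh_{\min}\gamma^2D^2)$, so $G(1)\ge-O(\Lambda)$. The first bound in (17) is unchanged, and by (21) the second holds with prefactor $2R$. In (18), $\log4$ becomes $O(1)$ and $3\Lambda$ becomes $O(\Lambda)$. A larger $C$ absorbs these changes, and the rest of Section V-C applies as written. ∎

### F. Proof of Theorem 3

(a) For $\lambda\in(0,1)$, take two nodes with $W_{12}=\lambda/2$, so that $\lambda_2=\lambda$. The data $b=(1,1)$ and $b=(1,-1)$ give, respectively,
$$P_k(0)\to1,\qquad\limsup_k\tfrac1k\log|P_k(\lambda)|\le-\psi(\lambda).\tag{22}$$
The sets $\{\lambda\in(0,1):|P_k(\lambda)|\le1\text{ for all }k\ge n\}$ increase to $(0,1)$, so one of them has measure at least $1/2$. Remez's inequality [19, Sec. 5.1] implies that a polynomial of degree at most $k$, bounded by 1 on such a set, is bounded by $8^k$ on $[0,1]$.

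For large $k$, the function $Q_k(z)=P_k(\sin^2z)$ is therefore nonzero, entire of exponential type at most $2k$, and bounded by $8^k$ on $\mathbb R$. Such functions satisfy the Poisson inequality [20, Sec. 6.5]: for nonreal $z$,
$$\log|Q_k(z)|\le|\operatorname{Im}z|\Big(2k+\frac1\pi\int_{\mathbb R}\frac{\log|Q_k(t)|}{|t-z|^2}\,dt\Big).$$
Average this inequality over the circle $|z|=r$. By subharmonicity, the average of the left side is at least $\log|Q_k(0)|$.

Divide by $k$ and take the upper limit. The reverse Fatou lemma applies because $\frac1k\log|Q_k(t)|\le\log8$. Using (22) and $|t-z|\le|t|+r$, we obtain
$$0\le2-\frac1\pi\int_{\mathbb R}\frac{\psi(\sin^2t)}{(|t|+r)^2}\,dt.$$
Let $r\downarrow0$ and use $\sum_{n\in\mathbb Z}(t+n\pi)^{-2}=1/\sin^2t$. This gives
$$2\pi\ge\int_{-\pi/2}^{\pi/2}\frac{\psi(\sin^2t)}{\sin^2t}\,dt=\int_0^1\frac{\psi(\lambda)\,d\lambda}{\lambda^{3/2}\sqrt{1-\lambda}}\ge J.$$

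(b) For $l\ge1$, put $p_l=2^l\psi(4^{-l})/J$. The integral of $\lambda^{-3/2}$ over $[4^{-l},4^{-l+1}]$ is $2^l$, so $\sum_lp_l\le1$. For each power of two $T$, devote $\lfloor p_lT\rfloor$ consecutive iterations in $[T,2T)$ to the momentum $1-2^{-l-3}$, for $l=1,2,\dots$. Use momentum zero in the remaining iterations.

Let $\sigma=\lambda_2/\gamma$, and choose $l\ge1$ with $4^{-l-1}<\sigma\le4^{-l}$. Then $c=2^{-l-3}\le\sqrt\sigma/4$. Lemma 1 and the last assertion of Lemma 2 give
$$E_{2T}\le2e^{-c\lfloor p_lT\rfloor/3}E_T\le3e^{-\psi(\sigma)T/(24J)}E_1.$$
For $k\in[2T,4T)$, we have $E_k\le E_{2T}$ and $T>k/4$. The error bound of Lemma 1 completes the proof. ∎

## VI. Conclusion

A momentum rule computed separately on each link improves the rate of [1] from $1-\Omega(\lambda_2/\gamma)$ to the optimal order $1-\Omega(\sqrt{\lambda_2/\gamma})$, without global constants or global tests. Preset parameter sequences cannot achieve this. The costs are one stored vector per incident link and the transient (4), whose logarithmic factors we do not claim to be necessary. The numerical constants are not optimized, and Corollary 1 is only asymptotic. The optimality concerns communications; we do not know whether an equally local rule also attains the optimal number of gradient evaluations.

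## References

[1] D. Jakovetić, J. M. F. Moura, and J. Xavier, "Distributed augmented Lagrangian algorithms: Convergence rate," *IEEE GlobalSIP*, 2013.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017, arXiv:1702.08704.

[3] E. Ghadimi, I. Shames, and M. Johansson, "Accelerated gradient methods for networked optimization," 2012, arXiv:1211.2132.

[4] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020, arXiv:2006.11773.

[5] M. Li and P. Grigas, "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling," 2026, arXiv:2602.23727.

[6] L. Condat, A. Sadiev, and P. Richtárik, "A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization," 2026, arXiv:2604.09245.

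[7] Y. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, vol. 140, 2013.

[8] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, vol. 15, 2015.

[9] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.*, vol. 30, 2020.

[10] O. Fercoq and Z. Qu, "Restarting the accelerated coordinate descent method with a rough strong convexity estimate," *Comput. Optim. Appl.*, vol. 75, 2020.

[11] I. Kuruzov, G. Scutari, and A. Gasnikov, "Achieving linear convergence with parameter-free algorithms in decentralized optimization," *NeurIPS*, 2024.

[12] L. A. Hageman and D. M. Young, *Applied Iterative Methods*. Academic Press, 1981.

[13] W. Su, S. Boyd, and E. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

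[14] H. Attouch, R. I. Boţ, and E. R. Csetnek, "Fast optimization via inertial dynamics with closed-loop damping," *J. Eur. Math. Soc.*, vol. 25, 2023.

[15] J.-F. Aujol, C. Dossal, H. Labarrière, and A. Rondepierre, "Heavy ball momentum for non-strongly convex optimization," preprint, 2024.

[16] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, 1990.

[17] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," *ICML*, 2016.

[18] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[19] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[20] R. P. Boas, *Entire Functions*. Academic Press, 1954.
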